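# On a convexity proof of the stability threshold for irreducible Metzler positive systems on uniform hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A homogeneous polynomial system on a uniform hypergraph has the form $\dot x=Ax^{k-1}$, where $A$ is a tensor of order $k\ge 2$. For an irreducible Metzler tensor $A$, Cui, Zhang, Jardón-Kojakhmetov and Cao showed that the Perron-H-eigenvalue governs stability in the nonnegative orthant. The origin is globally asymptotically stable if this eigenvalue is negative. It is unstable if the eigenvalue is positive, and then nonzero solutions escape in finite time when $k>2$. In this paper, we give a short proof of this theorem from the definitions. We first use the separating hyperplane theorem to obtain two fixed weightings of the nodes. Each case then follows by differentiating one weighted sum, which is linear in the stable case. The proof needs no Perron–Frobenius theorem, no nonsmooth Lyapunov theory and no monotonicity of the flow. For $k>2$, it also gives explicit bounds on the decay and, for positive initial states, on the escape time.

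**Index Terms:** Hypergraphs, Metzler tensors, H-eigenvalues, Positive systems, Linear Lyapunov functions, Stability

## I. Introduction

Polynomial dynamical systems arise whenever several agents must act together to produce an effect, as in chemical reactions, ecological communities and social contagion. Such group interactions are described by hypergraphs [1], [2]. If all groups have the same size, the interaction weights form a tensor, and one would like to read the stability of the system from the spectrum of that tensor.

For orthogonally decomposable tensors, this is done in [3] by solving the system explicitly. Cui, Zhang, Jardón-Kojakhmetov and Cao [4] treat irreducible Metzler tensors instead. Their main result [4, Theorem 2] states that a negative Perron-H-eigenvalue gives global asymptotic stability in the nonnegative orthant, while a positive one gives instability. The case of a zero eigenvalue is studied in [5], and a stability criterion based on copositivity is given in [6].

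The proofs known to us have two stages. The first produces a positive vector $\delta$, and the second compares trajectories with multiples of $\delta$. In [4], the vector comes from the Perron–Frobenius theorem for tensors, which is proved in [7] through Brouwer's fixed point theorem. The nonsmooth functions $\max_i(x_i/\delta_i)^{k-1}$ and $\min_i(x_i/\delta_i)^{k-1}$ are then handled with an invariance principle for discontinuous systems and Chetaev's theorem. The earlier theory of homogeneous cooperative systems follows the same pattern. Aeyels and De Leenheer [8] use an invariant ray and the monotonicity of the flow, and Feyzmahdavian, Charalambous and Johansson [9] derive decay rates from a weighted maximum.

The second stage is needed because the node that obeys the desired inequality changes with the state. For linear systems, one avoids this by summing over the nodes with fixed weights, see, e.g., [10]. We show that fixed weights also work on a uniform hypergraph. The reason is that a monomial of degree $k-1$ is concave in the variables $x_i^{k-1}$ and convex in the variables $\ln x_i$.

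This paper makes two contributions. Firstly, for an irreducible nonnegative tensor, we derive two weighted inequalities by hyperplane separation. This argument replaces the first stage and produces the Perron-H-eigenvalue along the way. Secondly, we deduce all of [4, Theorem 2], including the case of initial states on the boundary of the orthant. The second stage reduces to the chain rule. The ideas that we borrow are credited in Remark 1.

*Notation:* Inequalities between vectors are componentwise, so $x>\mathbf 0$ means that every entry of $x$ is positive. The vector $|x|$ has entries $|x_i|$, and $\mathbf 1$ is the all-one vector. We write $\mathbb R^n_+=\{x\in\mathbb R^n: x\ge\mathbf 0\}$ and $\Delta=\{x\in\mathbb R^n_+:\mathbf 1^\top x=1\}$. The multi-index $I=(i_2,\dots,i_k)$ ranges over $\{1,\dots,n\}^{k-1}$.

## II. Preliminaries on tensors and convex functions

Let $A=(A_{i,I})$ be a real tensor of order $k\ge2$ and dimension $n$. The entry $A_{i,I}$ is the weight of the hyperedge through which the nodes in $I$ act on node $i$. The vectors $Ax^{k-1}$ and $x^{[k-1]}$ are defined by

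$$
(Ax^{k-1})_i=\sum_I A_{i,I}\,x_{i_2}\cdots x_{i_k},\qquad (x^{[k-1]})_i=x_i^{k-1}.
$$

A real number $\mu$ is an *H-eigenvalue* of $A$ if $Av^{k-1}=\mu v^{[k-1]}$ for some real $v\ne\mathbf 0$. The *spectral radius* $\rho(A)$ is the largest absolute value of an H-eigenvalue.

The tensor $A$ is *Metzler* if all its entries other than the diagonal ones $A_{i,i\cdots i}$ are nonnegative. Equivalently, $A=B-s\mathcal I$, where $B$ is nonnegative, $s\in\mathbb R$, and $\mathcal I$ is the diagonal tensor with $\mathcal Ix^{k-1}=x^{[k-1]}$. Its *Perron-H-eigenvalue* is $\lambda(A)=\rho(B)-s$.

The tensor $A$ is *irreducible* if, for every nonempty proper subset $S$ of $\{1,\dots,n\}$, there are $i\in S$ and $i_2,\dots,i_k\notin S$ with $A_{i,I}\neq0$. This condition involves only off-diagonal entries, so $A$ is irreducible exactly when $B$ is. Taking $S=\{i:x_i=0\}$, we see that an irreducible nonnegative tensor $B$ has the following property:

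$$
\text{if } x\ge\mathbf 0 \text{ is nonzero and has a zero entry, then } x_i=0<(Bx^{k-1})_i \text{ for some } i. \tag{1}
$$

We shall use the following form of the separating hyperplane theorem.

**Lemma 1** (Fan, Glicksberg and Hoffman [11]). *Let $g_1,\dots,g_n$ be real convex functions on a nonempty convex set $D$, and put $g=(g_1,\dots,g_n)^\top$. If no $z\in D$ satisfies $g(z)<\mathbf 0$, then there is $w\in\Delta$ such that $w^\top g(z)\ge0$ for all $z\in D$.*

*Proof.* The set $C=\{y\in\mathbb R^n: y>g(z)\text{ for some }z\in D\}$ is convex and does not contain $\mathbf 0$. Hence some $w\neq\mathbf 0$ satisfies $w^\top y\ge0$ on $C$. Increasing an entry of $y$ keeps it in $C$, so $w\ge\mathbf 0$. Normalize $w$ and let $y\to g(z)$. ∎

## III. Two weighted inequalities for a nonnegative tensor

In this section, we apply Lemma 1 twice, once in each set of variables.

**Theorem 1.** *Let $B$ be an irreducible nonnegative tensor of order $k\ge2$. There exist $w,p\in\Delta$, with $w>\mathbf 0$, such that*

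$$
\sum_i w_i\,(Bx^{k-1})_i\le\rho(B)\sum_i w_i\,x_i^{k-1}\qquad\text{for all }x\ge\mathbf 0, \tag{2}
$$

$$
\sum_i p_i\,\frac{(Bx^{k-1})_i}{x_i^{k-1}}\ge\rho(B)\qquad\text{for all }x>\mathbf 0. \tag{3}
$$

*Proof.* Among the pairs $(r,\delta)\in[0,\infty)\times\Delta$ with $B\delta^{k-1}\ge r\delta^{[k-1]}$, fix one with the largest $r$. It exists by compactness, since $r=0$ is admissible and the inequality at a largest entry of $\delta$ gives $r\le\sum_{i,I}B_{i,I}$. We prove (2) and (3) with $r$ in place of $\rho(B)$, and then identify $r$.

Firstly, since $r$ is maximal, no $x\ge\mathbf 0$ satisfies $Bx^{k-1}>rx^{[k-1]}$. In the variables $z=x^{[k-1]}$, this says that the functions

$$
g_i(z)=rz_i-\sum_I B_{i,I}\,(z_{i_2}\cdots z_{i_k})^{1/(k-1)}
$$

are never all negative on $\mathbb R^n_+$. They are convex because the geometric mean is concave, so Lemma 1 gives $w\in\Delta$ satisfying (2). If $w$ had a zero entry, let $x$ be the indicator vector of $\{i:w_i=0\}$. The right side of (2) would vanish, while the left side would be positive by (1). Hence $w>\mathbf 0$.

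Secondly, any $x>\mathbf 0$ can be rescaled so that $x\ge\delta$ and $x_i=\delta_i$ for some $i$. Then $(Bx^{k-1})_i\ge(B\delta^{k-1})_i\ge rx_i^{k-1}$, and the resulting inequality $(Bx^{k-1})_i/x_i^{k-1}\ge r$ does not depend on the scaling. In the variables $u_j=\ln x_j$, this says that the convex functions

$$
h_i(u)=\sum_I B_{i,I}\,e^{u_{i_2}+\cdots+u_{i_k}-(k-1)u_i}-r
$$

are never all negative on $\mathbb R^n$. Lemma 1 gives $p\in\Delta$ satisfying (3).

Finally, the vector $B\delta^{k-1}-r\delta^{[k-1]}$ is nonnegative, and by (2) its inner product with $w>\mathbf 0$ is nonpositive. It therefore vanishes, so $r$ is an H-eigenvalue. If $Bv^{k-1}=\mu v^{[k-1]}$ with $v\ne\mathbf 0$, then $B|v|^{k-1}\ge|\mu|\,|v|^{[k-1]}$, so $|\mu|\le r$ by maximality. Thus $r=\rho(B)$. ∎

**Remark 1.** The extremal problem defining $r$ is Wielandt's [12], and the minimax approach to Perron–Frobenius theory for matrices can be found in Blackwell [13]. The concavity used for (2) is exploited for quadratic monomials in [10]. The logarithmic variables are those of geometric programming, which is applied to the spectral radius of a tensor in [14]. Inequality (3) is known: it is one direction of the Donsker–Varadhan formula [15], extended to tensors by Friedland and Gaubert [16]. Up to a diagonal scaling, $w$ is the left eigenvector in their perturbation formula [16, Theorem 4]. None of these results is assumed above. What we have not found in earlier work is the use of (2) and (3) to settle the dynamics below.

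## IV. Stability of Metzler positive systems on a uniform hypergraph

We now consider the system

$$
\dot x=Ax^{k-1},\qquad x(0)\in\mathbb R^n_+, \tag{4}
$$

where $A=B-s\mathcal I$ is an irreducible Metzler tensor of order $k\ge2$ and $B$ is nonnegative. Let $[0,T)$ be the maximal forward interval of existence of a solution. The vector field is polynomial, so solutions are unique and depend continuously on $x(0)$. Moreover, $T<\infty$ implies $\|x(t)\|\to\infty$ as $t\to T$.

We begin with positivity.

**Lemma 2.** *Every solution of (4) with $x(0)\ne\mathbf 0$ satisfies $x(t)>\mathbf 0$ for $0<t<T$.*

*Proof.* We first claim that if $0<t<T$ and $x\ge\mathbf 0$ on $[0,t]$, then $x(t)>\mathbf 0$. Indeed, $x(t)\ne\mathbf 0$ by uniqueness. If $x(t)$ had a zero entry, (1) would give $x_i(t)=0<\dot x_i(t)$ for some $i$, and $x_i$ would be negative just before $t$.

By the claim, a solution with $x(0)>\mathbf 0$ has no first time at which an entry vanishes, so it stays positive. By continuous dependence, a solution with $x(0)\ge\mathbf 0$ stays nonnegative, and the claim applies to it as well. ∎

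The next theorem is [4, Theorem 2], with its rate statements made explicit. The vectors $w$ and $p$ are those of Theorem 1, so they do not depend on $s$.

**Theorem 2.** *Let $A=B-s\mathcal I$ be an irreducible Metzler tensor of order $k\ge2$, with $B$ nonnegative, and let $\lambda=\lambda(A)$. The origin is an equilibrium of (4), and the following hold in $\mathbb R^n_+$.*

*a) If $\lambda<0$, the origin is the only equilibrium and is globally asymptotically stable. If also $k>2$, every nonzero solution satisfies*

$$
w^\top x(t)\le\Big[\big(w^\top x(0)\big)^{2-k}+(k-2)\,|\lambda|\,t\Big]^{-1/(k-2)}. \tag{5}
$$

*In particular, for fixed $B$, the guaranteed rate of convergence increases with $|\lambda|$.*

*b) If $\lambda>0$, the origin is the only equilibrium and is unstable, and every nonzero solution is unbounded. If also $k>2$, every nonzero solution diverges to infinity at a finite time $T$. For $k>2$ and $x(0)>\mathbf 0$,*

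$$
T\le\frac1{(k-2)\lambda}\sum_i p_i\,x_i(0)^{2-k}. \tag{6}
$$

*Proof.* The vector field vanishes at the origin. Let $x(t)$ be a nonzero solution, which is positive for $0<t<T$ by Lemma 2.

a) Put $V(x)=w^\top x$. By (2), and then by Jensen's inequality together with $\lambda<0$,

$$
\dot V\le\lambda\sum_i w_i\,x_i^{k-1}\le\lambda V^{k-1}.
$$

Since $w>\mathbf 0$, the function $V$ agrees on $\mathbb R^n_+$ with the norm $\sum_iw_i|x_i|$. This norm decreases along solutions, so the origin is stable and $T=\infty$. Integrating $\dot V/V^{k-1}\le\lambda$ gives $V(x(t))\le e^{\lambda t}V(x(0))$ for $k=2$, and (5) for $k>2$. Hence every solution tends to the origin, which also excludes other equilibria.

b) Put $W(x)=\sum_i p_i\,\phi(x_i)$ for $x>\mathbf 0$, where $\phi(y)=\ln y$ if $k=2$ and $\phi(y)=-y^{2-k}/(k-2)$ if $k>2$. By (3),

$$
\dot W=\sum_i p_i\,\frac{\dot x_i}{x_i^{k-1}}\ge\rho(B)-s=\lambda.
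$$

Fix $t_0\in[0,T)$ with $x(t_0)>\mathbf 0$. Then

$$
W(x(t))\ge W(x(t_0))+\lambda(t-t_0),\qquad t_0\le t<T. \tag{7}
$$

A bounded solution would have $T=\infty$ and, as $\phi$ is increasing, would keep $W$ bounded above. This contradicts (7). Every nonzero solution is therefore unbounded, so the origin is unstable and there is no other equilibrium.

If $k>2$, then $W<0$, and (7) forces $T\le t_0+|W(x(t_0))|/\lambda<\infty$. Hence $\|x(t)\|\to\infty$ as $t\to T$. For $x(0)>\mathbf 0$, the choice $t_0=0$ gives (6). ∎

**Remark 2.** Both bounds can be attained. If all row sums $\sum_IA_{i,I}$ are equal, then (2) and (3) at $x=\mathbf 1$ show that their common value is $\lambda$. The solutions $x=y(t)\mathbf 1$ with $\dot y=\lambda y^{k-1}$ and $y(0)>0$ then give equality in (5) for $\lambda<0$, and in (6) for $\lambda>0$.

**Example 1.** Take $n=2$, $k=3$ and

$$
\dot x_1=-sx_1^2+2x_1x_2+x_2^2,\qquad \dot x_2=3x_1^2-sx_2^2 .
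$$

Both row sums equal $3-s$, so $\lambda=3-s$. One may choose $w=p=(3/5,\,2/5)^\top$. Indeed,

$$
\frac{d}{dt}(3x_1+2x_2)=\lambda\,(3x_1^2+2x_2^2)-3(x_1-x_2)^2 .
$$

For $x>\mathbf 0$ and $\tau=x_2/x_1$, the arithmetic–geometric mean inequality gives

$$
\frac{d}{dt}\Big(\frac3{x_1}+\frac2{x_2}\Big)=5s-3\big(\tau^2+2\tau+2\tau^{-2}\big)\le-5\lambda .
$$

For $s>3$, the first formula shows that $3x_1+2x_2$ is a Lyapunov function. For $s<3$, the second shows that a positive quantity decreases at a rate of at least $5\lambda$, which it can do only for a finite time.

## V. Further discussion

### A. Comparison with earlier proofs

The proof in [4] can be shortened by trapping the solution above or below a moving multiple of the Perron-H-eigenvector, in the spirit of [8], [9]. That route still needs the Perron–Frobenius theorem, followed by a comparison or first-contact argument for the upper and lower bounds. Here, Theorem 1 takes the place of both. No maximum or minimum is differentiated along a trajectory, and no order relation between solutions is propagated. Apart from basic facts on differential equations and elementary inequalities, the only outside result used is the separating hyperplane theorem.

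Lemma 2 is not an extra cost of this approach. The function $\min_i(x_i/\delta_i)^{k-1}$ vanishes on the boundary of the orthant, so the earlier route also needs such a lemma to obtain finite-time escape from boundary states.

### B. Scope of the argument

Both convexity properties rely on the nonnegativity of each off-diagonal coefficient. This is a stronger condition than cooperativity of the vector field, so our argument does not replace [8], [9] for general homogeneous cooperative systems. We also make no claim about the results of [4] on non-uniform hypergraphs.

## VI. Conclusions

We have reproved the stability threshold of [4] for systems in the nonnegative orthant defined by an irreducible Metzler tensor. Hyperplane separation provides two weightings of the nodes. The first gives a linear Lyapunov function when $\lambda(A)<0$. The second gives a smooth function that grows at least linearly in time when $\lambda(A)>0$, which forces finite-time escape for $k>2$. A natural question for future work is when the layers of a non-uniform hypergraph admit common weights of this kind.
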